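# A short proof of the worst-case bound for the total-value greedy heuristic

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the theorem of Kohli and Krishnamurti on the total-value greedy heuristic for the integer knapsack problem. If $k\ge1$ is the number of units of the heaviest item that fit in the knapsack, the performance ratio exceeds $1/\sum_{i\ge1}1/h(i)$, where $h(1)=1$, $h(2)=k+1$ and $h(i+1)=h(i)[h(i)+1]$ for $i\ge2$. The bound is best possible for each $k$. The proof cancels what an optimal solution has in common with one fixed list, and compares the two remainders in a single chain of inequalities. It uses no induction and covers all $k$ at once.

*knapsack problem; greedy heuristic; worst-case performance; harmonic weights*

## 1. Introduction

A greedy heuristic for the integer knapsack problem repeatedly chooses an item and packs as many units of it as possible. Suppose that all weights and values are positive, and that $k\ge1$ units of the heaviest item fit in the knapsack, but $k+1$ do not. Choosing items by density guarantees $k/(k+1)$ of the optimal value (Fisher [2]). Kohli and Krishnamurti [5] instead choose the item whose units can add the largest total value. They prove that the performance ratio then exceeds $1/H$, where

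$$H=\sum_{i=1}^{\infty}\frac1{h(i)},\qquad h(1)=1,\quad h(2)=k+1,\quad h(i+1)=h(i)[h(i)+1]\quad(i\ge2),$$

and that this bound is tight. Their proof passes through two auxiliary knapsack problems with perturbed weights. It solves the second by one argument for the heaviest item and an induction for the others.

The underlying inequality is also known in bin packing. For $k=1$ it gives the constant $1.691\ldots$ of Baker and Coffman [1] and Lee and Lee [6]. Galambos [4] and van Vliet [8] study the corresponding bounds for items of restricted size. Sharma [7] gives an integer programming proof for $k=1$. The shortest proof I know, also for $k=1$, is the one presented by Gajjala and Khan [3, Lemma E.3]. It works in stages, each of which either removes one heavy unit and continues, or bounds all remaining units by their density and stops. Such a stage relies on there being room for only one heavy unit. For $k\ge2$ this fails at the first stage, which then needs an estimate of its own, as in [5].

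This paper replaces both the stages and the extra estimate by one comparison. The rounding of the items and the extremal list are taken from [5], and the worst-case example is a variant of the one given there. The idea of applying a density bound at the first departure from the extremal list is also old; it appears in [3, 5, 7]. The simplification is to bound the density of the *remainder of the extremal list* from below by the same number. One inequality then suffices, wherever the departure occurs and whatever the value of $k$. No cited result is used in the proof.

## 2. The bound for the total-value greedy heuristic

Let the knapsack have capacity 1. Item $i$, $1\le i\le n$, has unit weight $0<w_i\le1$ and unit value $v_i>0$, and any nonnegative integer number of its units may be packed. Put $k_i=\lfloor1/w_i\rfloor$, so that $k=\min_i k_i$.

When capacity $c$ remains, the heuristic chooses an item that maximizes $v_i\lfloor c/w_i\rfloor$, breaking ties arbitrarily, and packs $\lfloor c/w_i\rfloor$ units of it. It stops when nothing fits. Let $Z_t$ be the value it obtains, $Z$ the optimal value, and $r=Z_t/Z$. Scale the values so that the first step contributes $\max_i k_iv_i=1$. Then $Z_t\ge1$.

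For a list $A$ of positive integers, with repetitions allowed, define its *weight*, *value* and *excess* by

$$W(A)=\sum_{a\in A}\frac1{a+1},\qquad V(A)=\sum_{a\in A}\frac1a,\qquad E(A)=V(A)-W(A)=\sum_{a\in A}\frac1{a(a+1)}.$$

The extremal list is

$$B=(\underbrace{k,\dots,k}_{k\text{ times}},\,h(2),\,h(3),\,\dots).$$

Since $1/(h(j)+1)=1/h(j)-1/h(j+1)$ for $j\ge2$, its tails telescope:

$$W\big(h(i),h(i+1),\dots\big)=\frac1{h(i)}\qquad(i\ge2).\tag{1}$$

In particular, $W(B)=k/(k+1)+1/h(2)=1$. Also $V(B)=H$.

Lemma 1 turns an optimal solution into a list, and Theorem 2 compares that list with $B$.

**Lemma 1.** *There is a finite list $A$ of integers, each at least $k$, such that $W(A)<1$ and $Z\le V(A)$.*

**Proof.** For each unit of item $i$ in an optimal solution, put one entry $k_i$ in $A$. That unit has weight $w_i>1/(k_i+1)$ and value $v_i\le1/k_i$. Sum over the units. $\square$

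**Theorem 2.** *For every $k\ge1$ and every instance with $\min_i\lfloor 1/w_i\rfloor=k$, we have $r>1/H$.*

**Proof.** It suffices to show that $V(A)<V(B)$ for the list $A$ of Lemma 1. Cancel equal entries of $A$ and $B$ in pairs, until the remainders $X$ of $A$ and $Y$ of $B$ have no integer in common. Then $W(X)<W(Y)$. As $A$ is finite, $Y$ is nonempty. Let $g$ be its least entry.

(i) *Every entry of $X$ is at least $g+1$.* The integer $g$ is not in $X$. An entry $a$ of $X$ with $k\le a<g$ would force $g=h(i)$ for some $i\ge2$. Then (1) would give $W(Y)\le1/g\le1/(a+1)\le W(X)$, which is false.

(ii) *The entries of $Y$ above $g+1$ have total weight at most $1/(g(g+1))$.* This follows from (1), because the first entry of $B$ above $g+1$ is at least $g(g+1)$. Indeed, it is $(g+1)(g+2)$ if $g=k$, and $g(g+1)$ otherwise.

We now have

$$(g+1)E(X)\;\le\;W(X)\;<\;W(Y)\;\le\;(g+1)E(Y).\tag{2}$$

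To check this, note that $g+1$ times the excess of an entry $a$ equals $(g+1)/a$ times its weight. So the first inequality follows from (i). In the last inequality, each entry $a\le g+1$ contributes at least its own weight to the right side. An entry $g$ contributes $1/g$, which is its own weight plus $1/(g(g+1))$. By (ii), this surplus covers the weight of all the entries above $g+1$.

By (2), $X$ has both smaller weight and smaller excess than $Y$, so $V(X)<V(Y)$. Restoring the cancelled entries gives $Z\le V(A)<V(B)=H$. Since $Z_t\ge1$, we obtain $r>1/H$. $\square$

The example in Table 1 shows that, for each $k$ and under any tie-breaking rule, $1/H$ cannot be replaced by a larger constant. Fix $q\ge2$ and put $\varepsilon=1/h(q+1)$.

**Table 1.** Worst-case example

| Item | Unit weight | Unit value | Total value at the first step |
|---|---|---|---|
| $1$ | $(1+\varepsilon)/(k+1)$ | $1/k$ | at most $1$ |
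| $i$, for $2\le i\le q$ | $(1+\varepsilon)/(h(i)+1)$ | $1/h(i)$ | at most $1$ |
| $q+1$ | $1/k$ | $(1+\varepsilon)/k$ | $1+\varepsilon$ |

By (1), $k$ units of item 1 together with one unit each of items $2,\dots,q$ weigh $(1+\varepsilon)(1-\varepsilon)<1$. This solution is therefore feasible, and $Z\ge\sum_{i=1}^q1/h(i)$. Its feasibility also shows that item 1 weighs less than $1/k$. Items $2,\dots,q$ are lighter still, so item $q+1$ is the heaviest, and exactly $k$ of its units fit.

The last column of the table holds because neither $k+1$ units of item 1 nor $h(i)+1$ units of item $i$, $2\le i\le q$, can fit. The heuristic must therefore choose item $q+1$, which fills the knapsack. Hence

$$r\le\frac{1+\varepsilon}{\sum_{i=1}^q1/h(i)}\longrightarrow\frac1H\qquad\text{as }q\to\infty.$$

Finally, $h(i)\ge(k+1)^{i-1}$ for all $i$, with strict inequality for $i\ge3$. Summing the geometric series gives $H<(k+1)/k$. Thus $1/H$ exceeds the density-ordered bound $k/(k+1)$ for every $k$. For $k=1$ the two bounds are $0.59135\ldots$ and $0.5$.

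## 3. Conclusion

The bound of Kohli and Krishnamurti follows from the identity (1) and the comparison (2). After cancellation, the number $1+1/(g+1)$ separates the densities of the two remainders, and the remainder of the extremal list is the heavier one. The same identity (1) gives the worst-case example. As in [5], only the first greedy step is used, so the guarantee already holds for the best solution made of units of a single item.
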